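# Dynamic Reservation Can Need Exponentially Many Spare Slots in the Number of VM Types

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Dynamic Reservation Algorithm (DRA) of Psychas and Ghaderi. It packs $J$ types of virtual machines on $L$ servers by tracking a greedy packing of the current jobs plus $g$ spare slots per type. On a fixed instance, it asymptotically earns at least half the optimal reward if $g=\omega(\log L)$ and $g=o(L)$. We show that, in the worst case, $g$ must be exponential in $J$.

Suppose a server holds at most $K\ge3$ jobs, and ties in the migration rule are broken uniformly at random. For every $\varepsilon>0$ and all large $g$, we construct an instance with at most $\log g/(2\log(K-1))$ types on which DRA earns at most an $\varepsilon$ fraction of the optimum, for every $L\ge g^2$. Its rates, rewards and greedy margins are bounded above and below polynomially in $J$.

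The same bound holds for a variant that migrates from a uniformly chosen eligible server. For this variant we prove a converse. On all such polynomially bounded instances, a reservation of $\mathrm{poly}(J)(K-1)^{2J}$, independent of $L$, earns nearly the greedy reward as $L\to\infty$.

## 1 Introduction

A cloud provider that does not know its traffic rates must infer demand from the jobs it is serving. Psychas and Ghaderi [8] proposed DRA for this purpose. It adds a safety margin $g$ to the number of running jobs of each type, packs the resulting vector greedily, and moves the cluster toward that packing. A main attraction is that the margin can be small, for example $g=(\log L)^2$.

In this paper, we ask how small the margin can be. The analysis in [8] fixes the virtual machine (VM) types and lets $g$ diverge, so it does not reveal how $g$ depends on the packing constraints. This dependence matters because greedy packing is used to avoid a computation that is exponential in $J$.

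To see the difficulty, suppose a server can host one VM of type $i$ together with two of type $i+1$. With $Y_i$ jobs of type $i$ present, the greedy packing asks for
$$\hat X_1=Y_1+g,\qquad \hat X_i=Y_i+g-2\hat X_{i-1}$$
servers of the successive kinds. One type-1 arrival therefore moves the $i$-th target by $2^{i-1}$. The capacity left for later types fluctuates so strongly that a margin of $g$ slots no longer separates a valuable type from a cheap one. Both are admitted with almost the same probability, and abundant cheap jobs take over the cluster.

### 1.1 Related Work

The closest work is [8], from which we take the model and the algorithm. Its appendix bounds the sensitivity of the greedy packing by a geometric sequence, which disappears in the fluid limit. We know of no earlier lower bound on the reservation that DRA needs.

Trunk reservation in large loss systems is classical; see Hunt and Laws [6]. For a fixed overloaded network, Xie, Gurvich and Küçükyavuz [10] obtain logarithmic additive regret and a matching lower bound. Bray [1] determines the lookahead needed to remove this regret in a two-class system. Stolyar and Zhong [9] and Hong, Xie and Wang [5] study packing with unlimited servers. These asymptotic results keep the set of types fixed.

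The amplification above resembles the bullwhip effect in supply chains [7], whose multiplicative growth across stages was quantified in [2]. Our proofs use standard drift arguments [3, 4] and a discrete form of the occupation-time estimate behind Tanaka's formula.

### 1.2 Contributions

**An exponential lower bound.** For fixed $K$, a reservation between a large constant and $(K-1)^{2J}$ gives no constant-factor guarantee over polynomially bounded instances with at most $J$ types (Theorem 1). This holds even when the static greedy packing is almost optimal. In particular, $O(\log\log L)$ types defeat the choice $g=(\log L)^2$. We break migration ties uniformly, and allow any Markov rule for the other choices left open in [8].

**A matching upper bound.** With uniformly chosen migrations, and workloads bounded away from greedy ties, a reservation independent of $L$ suffices (Theorem 2). On polynomially bounded instances, it exceeds $(K-1)^{2J}$ by only a polynomial factor. For this variant, the base of the exponential is therefore sharp.

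### 1.3 Notations

We write $e_j$ for the $j$-th unit vector, $|k|=\sum_jk_j$, and $x^+=\max(x,0)$. Logarithms are natural. The *drift* $\mathcal AG$ of a state function $G$ is the Markov generator applied to $G$. A process *varies by* $a$ on an interval if its maximum and minimum differ by at most $a$.

## 2 Model and Definitions

**Cloud Model.** There are $L$ identical servers. As in [8], the feasible configurations form a downward closed set $\mathcal K\subset\mathbb Z_+^J$. It contains every $e_j$, and $|k|\le K$ on $\mathcal K$, where $K\ge3$.

**Reward Model.** A running type-$j$ job earns $u_j>0$ per unit time, and $U(k)=u\cdot k$. We write $k\succ k'$ if $U(k)>U(k')$, or if the rewards are equal and $k$ is larger in the first coordinate where they differ. $\mathrm{MaxReward}(A)$ is the $\succ$-largest configuration supported on the set of types $A$. Such configurations are called *greedy*. Their number, including $0$, is $C_g\le2^J$.

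**Traffic Model.** Type-$j$ jobs arrive as independent Poisson processes of rate $\lambda_jL$ and have independent exponential service times of rate $\mu_j$. Let $\rho_j=\lambda_j/\mu_j$. Each job is admitted immediately or lost. An *event* is an arrival or the departure of an admitted job.

Let $Y_j$ count the running type-$j$ jobs, and let $Z_j$ count the rejected ones that would still be running. Then $O_j=Y_j+Z_j$ is an $M/M/\infty$ queue. In steady state it is Poisson with mean $\rho_jL$, and its upward and downward jumps each form a Poisson process of rate $\lambda_jL$.

**Objective.** $F^\pi(L)$ is the stationary mean of $u\cdot Y$ under policy $\pi$, and $F^\star(L)$ is its optimal value.

## 3 The Greedy Solution and its Amplification

The Greedy Placement Algorithm (GPA) takes a demand vector $y$ and starts with all types active. Each of its $J$ stages does the following.

1. It chooses $k=\mathrm{MaxReward}(\text{active types})$, and a type $j^\star$ minimizing $\lceil y_j/k_j\rceil$ over $k_j>0$.
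2. It sets $\hat X_k$ to this minimum, truncated to lie between $0$ and the number of unused servers.
3. It subtracts $\hat X_kk$ from $y$ and deactivates $j^\star$.

All other targets $\hat X_k$ are zero. The stages are decreasing in $\succ$. No residual falls below $-K$, so the original input satisfies
$$\sum_k\hat X_kk_j\le y_j+K.\tag{1}$$

The *fluid greedy solution* is the same procedure with demand $\rho$, one unit of servers, and no rounding. Let $U^g$ be its reward, and $U^\star$ the optimal reward of a fractional packing. By [8],
$$F^\star(L)\le LU^\star,\qquad U^g\ge U^\star/2 .$$
A fluid stage is *complete* if it ends before the servers run out.

**Definition 1 (Regularity).** An instance is *$Q$-regular* if $J,K\le Q$, all $\lambda_j,\mu_j,\rho_j,u_j$ lie in $[1/Q,Q]$, and every complete stage

- uses at least $1/Q$ of the servers and leaves at least $1/Q$ unused, and
- leaves demand at least $1/Q$ for all but one of the types in its configuration.

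For given $\mathcal K$ and $u$, every positive workload outside finitely many hyperplanes is $Q$-regular for all large $Q$.

**Definition 2 (Amplification).** Let $k^1,\dots,k^{r_0}$ be the configurations of the complete stages, with types renamed so that stage $i$ exhausts type $i$. Define the lower triangular matrix $M=(k^l_j)_{j,l\le r_0}$. The *amplification* $\Gamma$ is the least positive integer that bounds every absolute row sum of $M^{-1}$.

The diagonal entries of $M$ are at least $1$, and the off-diagonal entries in each column sum to at most $K-1$. The finite Neumann series bounds each entry of $M^{-1}$ by $\sum_{p<J}(K-1)^p$. Hence
$$\Gamma\le J(K-1)^J.\tag{2}$$

## 4 Dynamic Reservation Algorithm

We recall DRA. Every server has a greedy configuration as its *label*, initially $0$, which specifies its slots. Let $X_k$ count the servers labelled $k$. They are ordered by when they received this label.

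**Classification and Reassignment.** After each admission or departure, DRA computes $\hat X=\mathrm{GPA}(Y+g\mathbf 1)$ and processes the stages in order. The stage with configuration $k$ *claims* the oldest $\min(X_k,\hat X_k)$ servers labelled $k$. It then relabels and claims unclaimed empty servers until it has $\hat X_k$ or none remain. It is *short* if it ends with fewer than $\hat X_k$.

A server's *rank* is the number of the stage that claimed it, or $J+1$ if none did. Let $I^\star$ be the first short stage, or $J$ if there is none. The newest server of each label is in the *Reject Group* if its rank exceeds $I^\star$. All other servers form the *Accept Group*.

**Scheduling.** Type $j$ is *open* if the Accept Group has an empty type-$j$ slot, and *blocked* otherwise. An arrival is placed in such a slot exactly when its type is open.

**Migration.** When a type-$j$ job departs from the Accept Group, it is replaced by a type-$j$ job from the Reject Group, if there is one. We consider two rules for choosing among the Reject Group servers holding such a job.

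- The *rank rule* of [8] takes one of highest rank. We break ties uniformly.
- The *uniform rule* takes one uniformly at random.

All remaining choices may follow any Markov rule. Our results hold for every stationary distribution.

**Lemma 1.** *After every event:*

(a) *$X_k^{\rm new}\le\max(X_k^{\rm old},\hat X_k^{\rm new})$.*

(b) *If a stage is short, every empty server is claimed by it or by an earlier stage, and no later stage relabels a server.*

(c) *If $X_k>\hat X_k$, the newest server labelled $k$ is unclaimed and in the Reject Group.*

(d) *With $H=(J+1)^2(K+1)^{J+1}$, we have $\|\hat X^{\rm new}-\hat X^{\rm old}\|_1\le H$, and $\min(X_k,\hat X_k)$ falls by at most $H$.*

*Proof.* Parts (a)–(c) follow from the definitions. See Appendix A for (d). ∎

The following theorems are our main results.

**Theorem 1.** *Fix $K\ge3$ and $\varepsilon>0$. For every integer $g\ge g_0(K,\varepsilon)$, there is a $J^{100}$-regular instance with*
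$$J\le\frac{\log g}{2\log(K-1)},\qquad U^g\ge(1-\varepsilon)U^\star,$$
*such that, under either migration rule,*
$$F^{\rm DRA}(L)\le\varepsilon F^\star(L)\qquad\text{for all }L\ge g^2.$$

**Theorem 2.** *Let $Q$ be an integer larger than an absolute constant. On a $Q$-regular instance, use the uniform rule with*
$$Q^{156}(\Gamma^2+C_g)\le g(L)=o(L).$$
*Then $\liminf_{L\to\infty}F^{\rm DRA}(L)/L\ge(1-1/Q)U^g$.*

**Remark 1.** Fix $K$ and consider $J^{100}$-regular instances with at most $J$ types. By (2), the two theorems place the worst-case reservation for the uniform rule between $(K-1)^{2J}$ and $J^{O(1)}(K-1)^{2J}$. On a fixed regular instance, Theorem 2 shows that any $g(L)\to\infty$ with $g(L)=o(L)$ attains the greedy reward.

Increasing $g$ does not help unless the cluster is also very large.

**Corollary 1.** *Fix $K\ge3$ and $\varepsilon>0$. For all large $L$ and every $g\ge g_0$, there is an instance on which $F^{\rm DRA}(L)\le\varepsilon F^\star(L)$ under either rule. It has at most $(\log L)^{101}$ types, with rates and rewards between $(\log L)^{-101}$ and $(\log L)^{101}$.*

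**Remark 2.** The instance in Theorem 1 depends on $g$. It therefore does not contradict [8], where the instance is fixed before $g$ diverges.

## 5 Tracking Analysis

Both theorems need to know when DRA tracks an initial sequence of greedy stages in steady state. We give a condition that holds for finite $L$.

### 5.1 Reference Targets

Let $P$ be an integer larger than an absolute constant. A *plan* consists of configurations $k^1,\dots,k^r$, numbers $x_1,\dots,x_r\ge0$, and an index $r_0\in\{r-1,r\}$. Its stages $i\le r_0$ are called complete. After renaming types, $k^i=\mathrm{MaxReward}(\{i,\dots,J\})$, and $k^i_i>0$ for complete $i$. Let $S_i$ be the support of $k^i$, with $i$ removed if the stage is complete. We require:

- **(P1)** $J,K,\lambda_j,\mu_j,\rho_j\le P$, and $\mu_j\ge1/P$ for $j\in\bigcup_iS_i$.
- **(P2)** $\sum_ix_i\le1-1/P$.
- **(P3)** $\sum_{l\le i}x_lk^l_i=\rho_i+g/L$ for complete $i$.
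- **(P4)** $\sum_{l\le i}x_lk^l_j\le\rho_j-1/P$ for $j\in S_i$.

Define $M$ and $\Gamma$ from the complete stages, and put $\Theta=\Gamma^2+C_g$. We assume
$$g\ge P^{26}\Theta,\qquad L\ge P^2g,\tag{3}$$
and use the scales
$$\alpha=P^{14}\Theta,\quad d=6P^2\alpha,\quad\sigma=P^4\alpha,\quad W=P^8\alpha,\quad\nu=4P^2W.$$

Write $X_i,\hat X_i$ for $X_{k^i},\hat X_{k^i}$. In every state, define recursively
$$w^i_j=\frac{Y_j+g-\sum_{l<i}a_lk^l_j}{k^i_j}\quad(k^i_j>0),\qquad
a_i=\begin{cases}\lceil w^i_i\rceil,&i\le r_0,\\ \lfloor x_iL\rfloor,&i>r_0.\end{cases}$$
On the complete stages, this says
$$a=M^{-1}(Y+g\mathbf 1+e),\qquad 0\le e_j<K.\tag{4}$$
The progress of stage $i$ is measured by
$$V_i=\min\Big\{X_i,\ \hat X_i,\ a_i,\ \min_{j\in S_i}(w^i_j-5\nu)\Big\}.$$
Let $\mathcal G_i$ be the set of states in which $a_l-V_l\le d$ and $a_1+\dots+a_l\le L$ for all $l\le i$.

**Lemma 2.** *In $\mathcal G_{i-1}$, GPA begins with $k^1,\dots,k^i$, and*
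$$\hat X_i=\min\Big\{\min_j\lceil w^i_j\rceil,\ L-\sum_{l<i}a_l\Big\}.$$
*A type $j$ in $k^i$ is then open if $w^i_j-X_i\le10\nu$. In $\mathcal G_i$ with $i$ complete, $\hat X_i=a_i$, stage $i$ deactivates type $i$, and types $1,\dots,i$ are open.*

*Proof.* We use induction. In $\mathcal G_i$, every $j\in S_i$ has $w^i_j\ge a_i-d+5\nu>a_i$. Thus a complete stage deactivates type $i$ and leaves all active residuals positive. This gives the claims about GPA.

In $\mathcal G_{i-1}$ we have $X_l\ge a_l-d$ for $l<i$. If $w^i_j-X_i\le10\nu$, the labels $k^1,\dots,k^i$ therefore have at least $g-10P\nu-P^2d>P^2$ empty type-$j$ slots. At most $P^2$ of them lie in the Reject Group. In $\mathcal G_i$ this applies to $j=i$, because $w^i_i-X_i\le d$. ∎

### 5.2 Supply of Servers

Consider a stationary window $[0,\tau]$, where $\tau=W/L$. Fix $i$, and set
$$\bar a_l=a_l(0)+\alpha\quad(l<i),\qquad N(t)=X_i(t)+\sum_{l<i}\min(X_l(t),\bar a_l).$$
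A state is *$i$-short* if GPA begins with $k^1,\dots,k^i$, one of these stages is short, and $\hat X_l\le\bar a_l$ for $l<i$.

A server is *spare* if its label is outside $\{k^1,\dots,k^i\}$, or if it is among the $(X_l-\bar a_l)^+$ newest servers labelled $k^l$ for some $l<i$. There are $L-N$ spare servers. A label is spare if it has a spare server.

**Lemma 3.** *An event ending in an $i$-short state does not decrease $N$. In such a state, all spare servers are nonempty, and the newest server of each spare label is in the Reject Group. If the window is $i$-short throughout and $R$ jobs leave these newest servers, then*
$$N(\tau)-N(0)\ge R/K-C_g.$$

*Proof.* By Lemma 1(b), each relabelled server receives a label $k^l$ with $l\le i$. For $l<i$, this happens only while $X_l<\hat X_l\le\bar a_l$. So no label gains spare servers. A relabelling never lowers $N$, and raises it if the old label is spare.

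Spare servers are not claimed by the first $i$ stages, which gives the second claim. The newest server of a spare label therefore receives no jobs, and it loses at most $K$ before that label next loses a server. Summing over labels gives $R\le K(C_g+N(\tau)-N(0))$. ∎

Call the window *$i$-starved* if it is $i$-short throughout and
$$N(0)\le\Big(\sum_{l\le r}x_l+P^{-2}\Big)L,\qquad N(\tau)<N(0)+W/P^2 .$$

### 5.3 The Tracking Bound

**Proposition 1.** *Assume (P1)–(P4) and (3). If for each $i\le r$ the window is $i$-starved with probability at most $e^{-P^4}$, then $\mathbb P(\mathcal G_r^c)\le e^{-P^3}$.*

*Proof.* Let $\beta_i=\mathbb P(\mathcal G_i^c)$, so $\beta_0=0$. Fix $i$ and abbreviate $V=V_i$ and $w_j=w^i_j$. Call the window *calm* if the following hold.

1. The state stays in $\mathcal G_{i-1}$, the window is not $i$-starved, and there are at most $3P^2W$ events.
2. For complete $j\le i$, $|O_j(0)-\rho_jL|\le L/(\Gamma P^7)$, and $O_j$ varies by $\alpha/(2\Gamma)$.
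3. For $j<i$, $Z_j$ is constant and at most $L/(\Gamma P^7)$.
4. For $j\in S_i$, type-$j$ arrivals outnumber, by at least $W/(4P^2)$, the type-$j$ departures that occur while $Y_j\le(\rho_j-\frac1{2P})L$.

The event rate is at most $2P^2L$. The stationary rate of entering $\mathcal G_{i-1}^c$ equals the rate of leaving it, so it is at most $2P^2L\beta_{i-1}$. For $j<i$, Lemma 2 gives $\mathbb EZ_j\le PL\beta_{i-1}$, and $Z_j$ jumps at mean rate at most $2PL\beta_{i-1}$. Apply Markov's inequality to these quantities. Apply Poisson maximal inequalities to the event count and to conditions 2 and 4. Since $\Gamma,W,H\le P^{O(J)}$, we obtain
$$\mathbb P(\text{not calm})\le P^{O(J)}(\beta_{i-1}+e^{-P^4}).\tag{5}$$

Now consider a calm window. By (4), each $a_l$ with $l<i$ varies by $\alpha$, so each $w_j$ varies by $\nu$. By (P3) and $Y_i\le O_i$, throughout the window
$$|a_l-x_lL|\le L/P^6\quad(l<i),\qquad a_i\le x_iL+2L/P^4.\tag{6}$$
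In particular, $\sum_{l\le i}a_l\le L$. Define
$$B=\min\{V(0)+\sigma,\ \min_ta_i(t)\}.$$
Then $B\ge V(0)-\nu-1$. For $j\in S_i$ we have $w_j\ge V(0)+4\nu\ge B$ throughout. Lemma 2 therefore gives $\hat X_i\ge B$ throughout.

**Step 1: Servers.** We show that
$$X_i(t)\ge V(0)-2\nu\quad\text{for all }t,\qquad X_i(\tau)\ge B-2P\alpha.\tag{7}$$
We always have $X_i\ge N-\sum_{l<i}\bar a_l$.

Suppose some state up to time $t$ is not $i$-short. In the last such state, $N\ge B+\sum_{l<i}(\bar a_l-2\alpha)$. Lemma 3 then gives $X_i(t)\ge B-2P\alpha$.

Otherwise $N$ is nondecreasing on $[0,t]$, and
$$X_i(t)\ge V(0)-P(\alpha+d)+N(t)-N(0).$$
This proves the first bound in (7). At $t=\tau$ the window is not starved, which leaves two possibilities. Either $N$ has gained $W/P^2\ge\sigma+P(\alpha+d)$, or $N(0)>(\sum_lx_l+P^{-2})L$. In the latter case, (6) gives $X_i(\tau)\ge a_i(\tau)$. Both imply $X_i(\tau)\ge B$.

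**Step 2: The other types.** Let $j\in S_i$. If $w_j(0)>V(0)+7\nu$, then $w_j(\tau)-5\nu\ge V(0)+\sigma$.

Otherwise, (7) gives $w_j-X_i\le10\nu$, so $j$ stays open. Also $w_j\le a_i(0)+8\nu$, so (6) and (P4) give $Y_j\le(\rho_j-\frac1{2P})L$ throughout. By condition 4, $w_j$ gains at least $W/(4P^3)-P^2\alpha\ge\sigma$. Again $w_j(\tau)-5\nu\ge V(0)+\sigma$.

Together with Step 1, this yields
$$V(\tau)\ge B-2P\alpha.\tag{8}$$

**Step 3: A Lyapunov function.** For a complete stage, put $z=Z_i/k^i_i$ and $A=w_i+z$. Otherwise put $z=0$ and $A=a_i$. In both cases $A$ varies by $2P^2\alpha$, and $A-z\le a_i\le A-z+1$. Define
$$\Psi=\max(A-V-d/2,\ z),\qquad\gamma=A(0)-z(0)-V(0).$$
Thus $\Psi(0)=z(0)+(\gamma-d/2)^+$. By (8),
$$\Psi(\tau)\le\max\{z(0)+\gamma-\sigma,\ \max_tz(t)\}.$$

If $\gamma\le5\nu$, then $z$ does not increase, because for a complete stage (7) and Lemma 2 keep type $i$ open. If $\gamma>5\nu$, then $\max_tz(t)\le z(0)+\nu\le z(0)+\gamma-\sigma$. In both cases $\Psi(\tau)\le z(0)+(\gamma-\sigma)^+$, and hence
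$$\Psi(\tau)\le\Psi(0)-\mathbf 1\{\gamma\ge d/2+1\}.$$
If $\gamma<d/2+1$, the initial state lies in $\mathcal G_i$. Thus a calm window never raises $\Psi$, and lowers it by at least one if it starts outside $\mathcal G_i$.

In an arbitrary window, $\Psi$ increases only at events. By (4) and Lemma 1(d), each increase is at most $P^{O(J)}$. The event count is dominated by a Poisson variable of mean $2P^2W$. Since $\mathbb E\Psi(\tau)=\mathbb E\Psi(0)$, (5) gives
$$\beta_i\le P^{O(J)}(\beta_{i-1}+e^{-P^4}).$$
Therefore $\beta_r\le P^{O(J^2)}e^{-P^4}\le e^{-P^3}$. ∎

## 6 A Sufficient Reservation

*Proof of Theorem 2.* Set $P=Q^6$. For the plan, take the complete fluid stages, with $x$ determined by (P3). As $g/L\to0$, these $x_i$ converge to their fluid values. If a further stage uses up the servers, include it with its fluid share reduced by $1/(2Q)$. Regularity gives (P1)–(P4) and (3) for large $L$. It remains to bound the probability of starvation.

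Call a type *heavy* if at least $L/(6Q^2)$ nonempty servers have a slot for it at time $0$. We claim that, with probability tending to one, every heavy type has $Y_j\ge L/Q^8$ throughout the window.

With probability tending to one, the interval $[-Q^{-6},\tau]$ contains at most $3L/Q^4$ events. Nonempty servers keep their labels, so at least $L/(7Q^2)$ servers have a type-$j$ slot throughout this interval. Suppose $Y_j<L/Q^8$ at some time in the window. Then $Y_j\le L/Q^3$ on the whole interval, and $j$ stays open. Its arrival rate is at least $L/Q$, while departures below this level have rate at most $L/Q^2$. Except with vanishing probability, this forces $Y_j\ge L/(2Q^7)$ throughout the window, a contradiction.

A starved window starts with at least $L/(3Q)$ spare servers. At least $L/(6Q)>W/P^2$ of them have labels containing only heavy types. Some such label therefore stays spare, and its newest server always holds a job of some heavy type $j$.

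Type-$j$ jobs depart from the Accept Group at rate at least $L/(2Q^9)$. At most $J$ labels in use are not spare, so the uniform rule migrates from a spare label with probability at least $1/(J+1)$. The count $R$ in Lemma 3 thus has intensity at least $L/(4Q^{10})$. Except with probability $\exp(-W/(32Q^{10}))$, it reaches $W/(8Q^{10})$, and then
$$N(\tau)-N(0)\ge W/(8Q^{11})-C_g\ge W/P^2.$$
So Proposition 1 applies for large $L$.

Put $\beta=e^{-P^3}$. Complete types have $\mathbb EZ_j\le PL\beta$, so (4) gives $\mathbb E|a_l-x_lL|\le\Gamma P\beta L+o(L)$. Since $\hat X_l\ge a_l-d$ in $\mathcal G_r$,
$$\mathbb E\hat X_l\ge(x_l-2\Gamma P\beta)L-o(L).$$
By (1), $u\cdot Y\ge\sum_l\hat X_lU(k^l)-O(g)$.

If the last stage was shortened, this costs at most $U^g/(2Q)$, because its configuration has the lowest reward among those used. The terms containing $\beta$ also total less than $U^g/(2Q)$, by (2) and $U^g\ge Q^{-2}$. ∎

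## 7 The Lower Bound

We may assume $\varepsilon\le1/(40K)$. We prove Theorem 1 with $15\varepsilon$ in place of $\varepsilon$.

### 7.1 The Instance

Let $q=K-1$, and let $m$ be a constant chosen later. The types, in order, are *chain* types $1,\dots,n$, a *buffer* $b$, $m$ *spacers*, a *victim* $v$, and a *filler* $f$. The last $m+3$ types are *single*: each such job needs a whole server. The other feasible configurations are those dominated by
$$k^i=e_i+qe_{i+1}\quad(i<n),\qquad k^n=qe_n.$$
Let $M$ have columns $k^1,\dots,k^n$, and set $P=n^3$, $x=\varepsilon^3/n$ and $\delta=P^{-28}$.

| Type | Load $\rho_j$ | Service rate $\mu_j$ | Reward $u_j$ |
|---|---|---|---|
| chain type $j$ | $x(M\mathbf 1)_j$ | $1$ | $1$ |
| buffer | $\varepsilon$ | $n^{-4}$ | $1$ |
| each spacer | $\varepsilon/m$ | $\delta$ | $1$ |
| victim | $1/2$ | $\delta$ | $1$ |
| filler | $1/\varepsilon$ | $\delta$ | $\varepsilon$ |

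The chain amplifies noise, and the buffer supplies it with servers when it is short. The spacers place the victim's admission threshold far from the buffer's and comparatively close to the filler's.

The fluid greedy solution gives a share $x$ to each of $k^1,\dots,k^n$, and then serves the single types in order. It serves all demand of reward $1$, so $U^g\ge(1-2\varepsilon)U^\star$. For large $n$, the instance is $J^{100}$-regular.

The nonzero greedy configurations are the $k^i$, the $qe_j$ for $2\le j<n$, the vector $e_1$, and the single jobs. So $C_g\le3n$ for large $n$, and each type occurs in at most three of them.

Below, $c,C>0$ depend only on $K$ and $\varepsilon$. The notation $o(\cdot)$ refers to $n\to\infty$ with $m$ fixed, uniformly in $L$.

For $j\le l<n$ we have $(M^{-1})_{lj}=(-q)^{l-j}$, while $(M^{-1})_{nj}=(-q)^{n-j}/q$. Hence $cq^n\le\Gamma\le Cq^n$, and
$$\sum_l|(M^{-1})_{lj}|\le C\Gamma q^{-j},\qquad
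\Big|\sum_l(M^{-1})_{l1}\Big|=\frac{|1-(-q)^{n-2}|}{q+1}\ge c\Gamma.\tag{9}$$

Given $g$, choose the largest $n$ with $P^{26}(\Gamma^2+C_g)\le g$. Then
$$P^{26}\Gamma^2\le g\le CP^{26}\Gamma^2.\tag{10}$$
For large $g$, it follows that $J=n+m+3\le\log g/(2\log q)$. When $L\ge g^2$, we also have
$$L\ge P^{32}g,\qquad \big\|M^{-1}(\rho_{\rm chain}+(g/L)\mathbf 1)-x\mathbf 1\big\|_\infty\le x/2.\tag{11}$$
We use $L\ge g^2$ only through (11). The $n$ chain stages, all complete, form a plan satisfying (P1)–(P4) and (3).

### 7.2 The Chain Is Served

**Lemma 4.** *Let $j$ be a single type. Suppose an empty server is not claimed by the stage of $e_j$ or by an earlier stage. Then none of these stages is short or truncated for lack of servers, and $j$ is open.*

*Proof.* None is short, by Lemma 1(b). If one were truncated, they would together claim all $L$ servers. So $X_{e_j}\ge Y_j+g$, and at most one of these servers is in the Reject Group. ∎

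**Lemma 5.** *$\mathbb P(\mathcal G_n^c)\le\beta$, where $\beta=e^{-P^3}$.*

*Proof.* Call the types of service rate $\delta$ *slow*. Let $Y_s$ be their total job count, and $\rho_s\le1.1/\varepsilon$ their total load. Set
$$G=Y_s-\kappa Y_b,\qquad \kappa=\delta\rho_s/\lambda_b=o(1).$$
By Lemma 4, the buffer is open whenever a slow type is open. Therefore
$$\mathcal AG\le\delta(-Y_s+\rho_sY_b/\varepsilon).$$
If $G\ge(1-\varepsilon^2/2)L$, then $Y_b\le\varepsilon^2L/2$ and $\mathcal AG\le-\delta L/3$. The jumps of $G$ have size at most $1$ and total rate at most $3L$. Setting the mean drift of $e^{\delta G/20}$ to zero gives
$$\mathbb P\big(Y_s>(1-\varepsilon^2/4)L\big)\le C\delta^{-1}e^{-c\delta L}.$$
Also, there are at most $2K\varepsilon^3L$ chain jobs, except with probability $e^{-cL}$. Since $L$ is at least exponential in $n$, both probabilities are $o(e^{-P^4})$.

Suppose neither exception occurs at time $0$, and the window is starved. All empty servers are claimed by chain stages. By (1), at most $5K\varepsilon^3L$ servers are empty or hold chain jobs. Hence $Y_b(0)\ge\varepsilon^2L/8$.

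The label $e_b$ is spare, and under either rule every buffer departure removes a job from its newest server. Until it reaches $W$, the count $R$ in Lemma 3 has intensity at least $cLn^{-4}$. Thus $R\ge cWn^{-4}$, except with probability $e^{-cWn^{-4}}$. This exceeds $K(W/P^2+C_g)$ and contradicts starvation. Proposition 1 completes the proof. ∎

Define the linear targets and the remaining capacity by
$$\tilde a=M^{-1}(Y_{\rm chain}+g\mathbf 1),\qquad
\Phi=L-\sum_{l\le n}\tilde a_l-\sum_{j\text{ single}}Y_j.$$
By (4), $|a_l-\tilde a_l|\le\Gamma K$. Put $\eta=\Gamma^2L/(ng)$. By (10),
$$cL/(nP^{26})\le\eta\le L/(nP^{26}).$$

Chain types are open in $\mathcal G_n$, so $\mathbb E|\mathcal AY_j|\le\sqrt L+2\beta L$ for $j\le n$. By (10) and (11), $\Gamma\sqrt L\le L/P^{29}$. Consequently,
$$\sum_l\mathbb E|\mathcal A\tilde a_l|=o(\eta),\qquad n\sqrt L=o(\eta),\qquad\delta L=o(\eta).\tag{12}$$

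Each chain type has arrival rate of order $L/n$. By (9), the mean sum of squared jumps per unit time is at most $Cg\eta$ for $\Phi$ and for each $\tilde a_l$. In every state of $\mathcal G_n$, type-1 arrivals alone contribute at least $cg\eta$ to this rate for $\Phi$. All these jumps are at most $C\Gamma=o(g/n)$.

### 7.3 Admission Thresholds

Set $T_{k^l}=a_l$, set $T_{e_j}=Y_j+g$ for single $j$, and set $T_k=0$ for the other labels. The *excess* is $E=\sum_{k\ne0}(X_k-T_k)^+$. Call a state *busy* if every empty server is claimed.

**Lemma 6.** *$\mathbb P(\mathcal G_n,\ \text{busy},\ E>g)\le Cn^3\eta/L$.*

*Proof.* See Appendix B. ∎

**Lemma 7.** *In $\mathcal G_n$, if the victim is open, then $\Phi\ge mg$. If the $p$-th single type is blocked, then the state is busy and $\Phi\le pg+E$.*

*Proof.* If the victim is open, apply Lemma 4 to the last spacer. Counting servers gives
$$L\ge\sum_la_l+\sum_{j\text{ single}}Y_j+(m+1)g.$$
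If the $p$-th single type is blocked, it has at most one empty server. By Lemma 4, later single types have none, and the state is busy. In particular, no server has label $0$. Hence
$$L\le\sum_la_l+\sum_{j\text{ single}}Y_j+(p-1)g+1+E.$$
Both claims follow because $n\Gamma K+1\le g$. ∎

Let $\pi=\mathbb P(\mathcal G_n,\ mg\le\Phi\le(m+4)g)$. Lemmas 5–7 give
$$\mathbb P(v\text{ open})\le\mathbb P(f\text{ open})+\pi+o(1),\tag{13}$$
$$\mu_bL\,\mathbb P(b\text{ blocked},\ \Phi>2g)\le C\eta/n+\beta L=o(\eta).\tag{14}$$
The victim's entire advantage over the filler is thus confined to a band of width $4g$.

### 7.4 The Band Is Rarely Occupied

*Proof of Theorem 1.* Choose $\varphi$ so that $\varphi'$ vanishes outside $[2g,(m+5)g]$, equals $-1$ at $(m-1)g$, and is linear on the two intervening intervals. Then
$$\varphi''\ge-\frac1{(m-3)g}\ \text{ almost everywhere},\qquad
\varphi''=\frac1{6g}\ \text{ on }((m-1)g,(m+5)g).$$

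The drift of $\Phi$ satisfies
$$\mathcal A\Phi\le\sum_l|\mathcal A\tilde a_l|+(O_b-\rho_bL)^++\mu_bL\,\mathbf 1\{b\text{ blocked}\}+\delta L.$$
We have $-1\le\varphi'\le0$, and $\varphi'(\Phi)=0$ unless $\Phi>2g$. Equations (12) and (14) therefore give $\mathbb E[\varphi'(\Phi)\mathcal A\Phi]\ge-o(\eta)$.

Apply Taylor's formula to each jump. Keep the positive second-order contribution of type-1 arrivals inside the band, and use the lower bound on $\varphi''$ for all other jumps. Stationarity yields
$$0=\mathbb E[\mathcal A\varphi(\Phi)]\ge-o(\eta)+c\eta\pi-\frac{C\eta}{m-3}.$$
Choose $m$, depending only on $K$ and $\varepsilon$, so that $\pi\le\varepsilon+o(1)$.

Flow balance gives $\mathbb EY_j=\rho_jL\,\mathbb P(j\text{ open})$. Since $Y_f\le L$, the filler is open with probability at most $\varepsilon$. By (13), the victim is open with probability at most $2\varepsilon+o(1)$. Adding the rewards of the chain, the buffer and spacers, the victim, and the filler,
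$$F^{\rm DRA}(L)\le\big(K\varepsilon^3+2\varepsilon+\varepsilon+\varepsilon+o(1)\big)L\le5\varepsilon L.$$

A policy that admits only victims is an Erlang loss system with $L$ servers and load $L/2$. Erlang's recursion bounds its blocking probability by $(L/2)/(L+L/2)=1/3$. Thus $F^\star(L)\ge L/3$, and the ratio is at most $15\varepsilon$. ∎

*Proof of Corollary 1.* If $L\ge g(\log g)^{100}$, lower each chain load by $g/L$. Since $n\le\log g$, both conditions in (11) hold, and the argument above gives the same reward bound.

Otherwise use $\lceil L/g\rceil$ spacers of total load $\varepsilon$, followed by a victim of load $1/2$. Give all of them unit rewards and service rates. The spacers' targets use all $L$ servers, so no victim is admitted, and the ratio is at most $3\varepsilon$. Rescale $\varepsilon$. ∎

## 8 Conclusions

Greedy packing can amplify demand noise exponentially in the number of VM types, and DRA may need a reservation of at least the square of this amplification. For uniformly chosen migrations and polynomially regular instances, the worst-case requirement is $(K-1)^{2J}$ up to a polynomial factor, with no dependence on $L$.

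The lower bound concerns DRA, not every scheduling policy. The upper bound is not proved for workloads with greedy ties. Nor is it proved for the rank rule, which may spend migrations on labels that are only briefly above target. We have not optimized the polynomial factors.

## Appendix

### A Proof of Lemma 1(d)

For a run of GPA with input $y$, put $\tilde y_j=\max(y_j,\sum_k\hat X_kk_j)$. By (1), $0\le\tilde y_j-y_j\le K$. Each stage exhausts either a coordinate of $\tilde y$ or the servers, and every configuration skipped by GPA contains a deactivated type. Hence $\hat X$ is the lexicographic maximum, in the order $\succ$, of
$$\Big\{(\xi_k)_{k\ne0}\ge0:\ \sum_k\xi_kk\le\tilde y,\ \sum_k\xi_k\le L\Big\}.$$

A lexicographic linear program has a continuous, piecewise linear solution as a function of its right-hand side. Each piece is given by the inverse of a basis matrix. Here the bases are integral, of order $J+1$, with column sums at most $K+1$. Cramer's rule bounds the entries of their inverses by $(K+1)^J$. One event changes each coordinate of $\tilde y$ by at most $K+1$, which proves the first bound.

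For the second bound, consider how many servers label $k$ loses to stages with configurations $k'\succ k$. If it had no empty server before the event, it loses at most one. Otherwise, by Lemma 1(b), none of those stages was short before the event. Their labels together therefore gain at most $H$ servers while they are processed. So label $k$ loses at most $H$ to them. It then keeps the smaller of its remaining count and $\hat X_k^{\rm new}\ge\hat X_k^{\rm old}-H$. ∎

### B Proof of Lemma 6

Fix a greedy configuration $k\ne0$. Let $y_k$ be the number of jobs in its newest server, or $0$ if it has none. Put $\tilde T_k=\tilde a_l$ if $k=k^l$, and $\tilde T_k=T_k$ otherwise. Define
$$\Xi=\begin{cases}X_k-T_k+y_k,&k=e_j\text{ with }j\text{ single},\\
|k|(X_k-\hat X_k+T_k-\tilde T_k)+y_k,&\text{otherwise.}\end{cases}$$
In $\mathcal G_n$, both expressions equal $|k|(X_k-\tilde T_k)+y_k$.

Let $g'=g/(4n)$. Let $\psi$ vanish below $g'/2$, with $\psi'$ rising linearly to $1$ at $g'$ and equal to $1$ thereafter. For each event, put
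$$\xi=-|k|\,\Delta\tilde T_k-\mathbf 1\{\text{a job leaves the newest server labelled }k\}.$$

Consider an event between two states of $\mathcal G_n$. If $\Xi<g'/4$, then $\psi(\Xi)$ stays zero, by Lemma 1(a) and $\Gamma=o(g')$.

If $\Xi\ge g'/4$, then $X_k$ exceeds both the old and the new target. Either the label keeps exactly the same servers, and its newest server receives no job, or $X_k$ falls. In the latter case the fall offsets any rise in $y_k\le|k|$. In both cases $\Delta\Xi\le\xi$.

Thus every such event satisfies
$$\Delta\psi(\Xi)\le\psi'(\Xi)\,\xi+\xi^2/g'.$$
The remaining events have stationary rate at most $CL\beta$. By Lemma 1(a,d), each raises $\psi(\Xi)$ by at most $e^{O(n)}$, and $|\xi|\le e^{O(n)}$.

Let $D$ be the rate-weighted sum of $\xi$ in the current state, and $v_2$ the stationary mean of the rate-weighted sum of $\xi^2$. Stationarity gives
$$0\le\mathbb E[\mathbf 1_{\mathcal G_n}\psi'(\Xi)D]+v_2/g'+L\beta e^{O(n)}.\tag{15}$$
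We use this to bound $p_k=\mathbb P(\mathcal G_n,\text{ busy},\ \Xi\ge g')$. In a busy state of $\mathcal G_n$ with $\psi'(\Xi)>0$, the newest server is unclaimed and therefore nonempty.

**Labels containing chain types.** The newest server holds a job of some chain type $j$. Such jobs depart from the Accept Group at rate at least $Y_j-3K$. The server has rank $J+1$, and at most three labels contain $j$. Under either rule it is chosen with probability at least $1/3$. Where $\psi'(\Xi)>0$, we therefore have
$$D\le K|\mathcal A\tilde T_k|+\sum_{j\le n}(\rho_jL-Y_j)^+-(cL/n)\mathbf 1\{\text{busy}\}.$$
The first two terms have mean $o(\eta)$ by Lemma 5 and (12). Also $v_2\le Cg\eta$. Equation (15) gives $p_k\le Cn^2\eta/L$.

**Single labels.** Let $k=e_j$. Where $\psi'(\Xi)>0$, type $j$ is open. In a busy state, every type-$j$ departure removes the job from the newest server. Hence
$$D\le\mu_j(Y_j-\rho_jL)^+-\lambda_jL\,\mathbf 1\{\text{busy}\},\qquad v_2\le2\lambda_jL.$$
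Using $Y_j\le O_j$ in (15),
$$p_k\le(\rho_jL)^{-1/2}+2/g'+\beta e^{O(n)}/\lambda_j.$$
This is exponentially small in $n$, and so is $o(\eta/L)$.

Finally, if $E>g$ in $\mathcal G_n$, one of the at most $3n$ labels has $X_k-T_k>g/(3n)$, and hence $\Xi\ge g'$. Summing the bounds on $p_k$ proves the lemma. ∎
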